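\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Matrix Exponential Layers via Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a simpler proof of the theorem of Fischbacher et al.\ that
one matrix exponential layer can compute any multivariate polynomial exactly,
even if its matrix must be strictly upper triangular. We take the matrix to be
differentiation in the direction of the input. Its exponential series is then
the Taylor series, and the output weights are just the coefficients of the
polynomial. One choice of matrix serves all polynomials up to a given degree
and any number of outputs.
\end{abstract}

\section{Introduction}

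Most neural networks apply their nonlinearity to one number at a time. The
M-layer of Fischbacher, Comsa, Potempa, Firsching, Versari and Alakuijala
\cite{mlayer} instead turns the input into a matrix, exponentiates it, and
returns affine combinations of the resulting entries. Their main theorem
\cite[Theorem~1]{mlayer} says that every polynomial can be computed in this way,
which implies universal approximation. They prove it by building a matrix for
the given polynomial, one monomial at a time.

We show that no such assembly is needed. For a polynomial $q$, Taylor's formula
at the origin can be written as
\[
  q(x)=\bigl(\exp(x_1\partial_1+\dots+x_n\partial_n)\,q\bigr)(0).
\]
On polynomials of bounded degree, the partial derivatives $\partial_i$ are
finite, strictly upper triangular matrices. \emph{The right-hand side is
therefore already an M-layer.} Section~\ref{sec:theorem} gives the complete
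proof, including a derivation of this formula.

\section{Related Work}

The closest work is \cite{mlayer}, to which the architecture, the theorem and
its corollary are due. Its appendix contains the only earlier proof of the
theorem that we know of. We compare the two arguments in
Section~\ref{sec:comparison}.

Writing a translation as the exponential of a derivative is a classical idea,
usually attributed to Lagrange. In one variable, its matrix form expresses the
triangular Pascal matrix as the exponential of the matrix with
$1,2,3,\dots$ next to the diagonal \cite{call,aceto,edelman}. Cobo \cite{cobo}
likewise writes powers of multivariate Pascal matrices as exponentials. Our
matrices are of this known kind. What we contribute is the observation that they
prove the M-layer theorem directly.

The same mechanism appears in other fields. Polynomial functions on a nilpotent
Lie group are used to represent its Lie algebra by nilpotent matrices
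\cite[Section~50]{etingof}, and our setting corresponds to the group
$\mathbb{R}^n$. The link between finite-dimensional translation-invariant spaces
and exponential polynomials \cite{anselone,engert} underlies
Section~\ref{sec:periodicity}. None of these results is assumed below.

\section{Architecture}

This section fixes the notation for matrices and for the model.

\subsection{Matrix Exponentiation}

For a real square matrix $M$, we write $\exp(M)=\sum_{r\ge0}M^r/r!$. Rows and
columns are numbered from $0$. Once a basis $b_0,\dots,b_{N-1}$ of a vector
space is chosen, we identify a linear operator with the matrix whose $k$-th
column holds the coordinates of the image of $b_k$.

\subsection{M-Layer Definition}

An M-layer of matrix size $N$ sends $x\in\mathbb{R}^n$ to
$g(x)\in\mathbb{R}^h$, where
\[
  M(x)=B+\sum_a (Ux)_a\,T_a,
  \qquad
  g_m(x)=V_m+\sum_{j,k}S_{mjk}\exp(M(x))_{jk}.
\]
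Its weights are the embedding matrix $U$, the $N\times N$ matrices $B$ and
$T_a$, the output tensor $S$, and the vector $V$. We always take $U=I$, $B=0$
and $V=0$, so that
\[
  M(x)=x_1T_1+\dots+x_nT_n
\]
and only the $T_i$ and $S$ remain to be chosen.

\section{Results}

We first prove the theorem, illustrate it, and deduce universal approximation.
We then compare the proof with the original one and note that the same choice
of matrix also produces periodic features.

\subsection{Universal Approximation Theorem}
\label{sec:theorem}

The following statement contains Theorem~1 of \cite{mlayer}, together with the
strictly triangular and vector-valued versions described there.

\begin{theorem}[Expressibility of polynomials]
\label{thm:main}
Let $p\colon\mathbb{R}^n\to\mathbb{R}^h$ have polynomial coordinates of degree
at most $d$. Then $p$ is computed exactly by an M-layer whose matrix $M(x)$ is
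strictly upper triangular for all $x$. The matrices $T_i$ can be chosen to
depend only on $n$ and $d$.
\end{theorem}

\begin{proof}
Let $P$ be the space of real polynomials of degree at most $d$ in
$y_1,\dots,y_n$, with its monomial basis $b_0=1,b_1,\dots,b_{N-1}$ sorted by
nondecreasing degree. Let $T_i$ be the operator $\partial/\partial y_i$ on $P$.
Differentiation lowers the degree, so $M=M(x)$ is strictly upper triangular.

For fixed $x$ and every $q\in P$, the chain rule gives
\begin{equation}
\label{eq:chain}
  \frac{d}{dt}\,q(tx)=(Mq)(tx).
\end{equation}
Hence the one-variable polynomial $t\mapsto q(tx)$ has $r$-th derivative
$(M^rq)(0)$ at $t=0$, so its coefficient of $t^r$ is $(M^rq)(0)/r!$. Its value
at $t=1$ is the sum of its coefficients:
\begin{equation}
\label{eq:taylor}
  q(x)=\sum_{r\ge0}\frac{(M^rq)(0)}{r!}=\bigl(\exp(M)\,q\bigr)(0).
\end{equation}
Evaluation at $0$ reads off the coordinate of $b_0$. For
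$q=p_m=\sum_k c_{mk}b_k$, Eq.~(\ref{eq:taylor}) therefore says that
$p_m(x)=\sum_k c_{mk}\exp(M)_{0k}$. Set $S_{m0k}=c_{mk}$, and $S_{mjk}=0$ for
$j>0$.
\end{proof}

As an example, take $n=d=2$, the basis $1,y_1,y_2,y_1^2,y_1y_2,y_2^2$, and the
input $x=(u,v)$. Then
\[
M=\begin{pmatrix}
0&u&v&0&0&0\\
0&0&0&2u&v&0\\
0&0&0&0&u&2v\\
0&0&0&0&0&0\\
0&0&0&0&0&0\\
0&0&0&0&0&0
\end{pmatrix},
\quad
\exp(M)=\begin{pmatrix}
1&u&v&u^2&uv&v^2\\
0&1&0&2u&v&0\\
0&0&1&0&u&2v\\
0&0&0&1&0&0\\
0&0&0&0&1&0\\
0&0&0&0&0&1
\end{pmatrix}.
\]
The top row of $\exp(M)$ is the basis itself, evaluated at the input.

The passage to continuous functions is the same as in \cite{mlayer}. It uses the
Weierstrass approximation theorem \cite{stone}: every continuous real function
on $[a,b]^n$ is a uniform limit of polynomials.

\begin{corollary}
Let $f\colon[a,b]^n\to\mathbb{R}^h$ be continuous and let $\epsilon>0$. Some
M-layer $g$ with a strictly upper triangular matrix satisfies
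$|f_m(x)-g_m(x)|<\epsilon$ for all $x\in[a,b]^n$ and all output indices $m$.
\end{corollary}

\begin{proof}
For each $m$, choose a polynomial $p_m$ with $|f_m-p_m|<\epsilon$ on $[a,b]^n$.
Apply Theorem~\ref{thm:main} to the map with these coordinates.
\end{proof}

\subsection{Comparison with the Original Proof}
\label{sec:comparison}

The argument in \cite{mlayer} is also elementary, but it has several stages. It
splits the polynomial into monomials and writes the factors of each one along
the superdiagonal of a separate matrix. It then needs a description of the
powers of such a matrix, whose verification is left to the reader. This locates
the monomial, divided by a factorial, in a corner of the exponential. Finally,
the matrices are joined into a block diagonal matrix, which is exponentiated
block by block, and the output weights collect and rescale the corners. Several
outputs are handled by adapting the construction.

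In contrast, the proof above has one definition, $T_i=\partial/\partial y_i$,
and one computation, the chain rule. It never computes an entry of a matrix
power, it has no blocks, and it leaves no constants to correct, because the
factorials of the exponential series are those of Taylor's formula. Several
outputs need no further argument, since the matrix does not depend on the
polynomial.

\subsection{Feature Periodicity}
\label{sec:periodicity}

Periodic features are obtained in \cite[Section~3.4]{mlayer} by a second
construction, based on rotations. They also come from differentiation. Let $P$
be any finite-dimensional space of smooth real functions on $\mathbb{R}^n$ that
is closed under partial derivatives. Choose a basis $b_0,\dots,b_{N-1}$, and
again let $T_i=\partial/\partial y_i$. By Eq.~(\ref{eq:chain}), the row vector
$w(t)=(b_k(tx))_k$ satisfies $w'=wM$. Thus $w(t)\exp(-tM)$ has derivative zero,
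and $w(1)=w(0)\exp(M)$. Any functions $f_m=\sum_kc_{mk}b_k$ in $P$ are therefore
computed exactly with the weights $S_{mjk}=b_j(0)\,c_{mk}$.

For $n=1$, $\omega\ne0$ and the basis $\sin\omega y,\ \cos\omega y$,
differentiation has the matrix
$\left(\begin{smallmatrix}0&-\omega\\ \omega&0\end{smallmatrix}\right)$, which is
the rotation generator used in \cite{mlayer}.

\section{Conclusion}

The expressibility theorem for the M-layer is Taylor's formula written in a
monomial basis. The matrix is a directional derivative, it is strictly
triangular because derivatives lower the degree, and the output tensor lists the
coefficients of the target. Changing the space of functions gives periodic
features from the same definition.

\appendix
\section{Appendix}
\subsection{Size of the Construction}

The matrix in Theorem~\ref{thm:main} has $N=\binom{n+d}{d}$ rows, which is
wasteful if the polynomial has few terms. For $s$ monomials of degree at most
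$d$, a remark in \cite{mlayer} gives the sizes $s(d+1)^2$ and, after a
modification, $sd^2+1$. These bounds are not part of the theorem, but our
argument does not lose them. The reason is that Eq.~(\ref{eq:taylor}) follows
from Eq.~(\ref{eq:chain}) alone, whichever operator $M$ is used.

\begin{proposition}
Suppose that the coordinates of $p\colon\mathbb{R}^n\to\mathbb{R}^h$ involve $s$
distinct monomials in total, each of degree at most $d$. Then $p$ is computed
exactly by an M-layer with a strictly upper triangular matrix that has at most
$sd+1$ rows and at most $sd$ nonzero entries.
\end{proposition}

\begin{proof}
For each nonconstant monomial $b$, fix one factorization $b=y_i\,b^-$, and define
\[
  M(x)\,b=\deg(b)\,x_i\,b^-,\qquad M(x)\,1=0.
\]
Let $P$ be spanned by $1$, the monomials of $p$, and all monomials reached from
them by repeating $b\mapsto b^-$. At most $sd$ of these are nonconstant. The
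operator $M(x)$ is linear in $x$ and preserves $P$. When the monomials are sorted
by degree, it is strictly upper triangular, with at most one nonzero entry for
each nonconstant monomial.

For a nonconstant monomial $q=b$, both sides of Eq.~(\ref{eq:chain}) equal
$\deg(b)\,t^{\deg(b)-1}b(x)$, and for $q=1$ both vanish. By linearity,
Eq.~(\ref{eq:chain}) holds on $P$, and the rest of the proof of
Theorem~\ref{thm:main} applies unchanged.
\end{proof}

The idea of keeping only the intermediate products that are needed is sketched
in \cite[Section~3.3]{mlayer}. With suitable factorizations, the operator above
is the $7\times7$ example given there, whose weights $1$, $2$ and $3$ are the
degrees of its monomials. We do not determine the smallest possible matrix for a
given polynomial, a question raised in \cite{mlayer}.

\end{document}
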